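# Consistency of p-value criteria in logistic regression up to proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mielniczuk and Teisseyre proved that the minimal p-value criterion, the maximal p-value criterion (MPVC) and BIC are consistent in logistic regression with a fixed number $M$ of regressors. We let $M$ grow with the sample size $n$ and retain the search over all $2^M$ submodels. For a fixed true model and bounded regressors, their two design conditions, which allow $M=o(n/\log n)$, make MPVC consistent for all scaling constants $a_n\to\infty$ with $a_n=O(\log n)$. This follows from a theorem on deterministic designs which also covers the other two criteria, under bounds on $M$. For independent standard normal regressors, a fixed nonempty true model and $M/n\to\rho>0$, we determine the consistency region of MPVC up to its boundary. The set of ratios $\rho$ for which MPVC is consistent need not be an interval.

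**Keywords:** logistic regression, model selection, p-values, growing dimension, phase transition

## 1 Introduction

A logistic submodel can be chosen by comparing scaled p-values of likelihood ratio tests. The minimal p-value criterion (mPVC) tests the empty model against each candidate. The maximal p-value criterion (MPVC) tests each candidate against the full model. In both, every regressor is charged a factor $e^{a_n}$. The main result of Mielniczuk and Teisseyre [13, Theorem 2] says that these rules and BIC find the true model with probability tending to one when the number $M$ of regressors is fixed. For BIC see also Qian and Field [16].

The rules are intended for long lists of regressors, so one would like to know how large $M$ may be. The closest result known to us concerns normal linear regression. There Pokarowski, Mielniczuk and Teisseyre [14] prove consistency of mPVC for $M=o(a_n+\log n)$ and of MPVC for $M=o(a_n)$. The logistic model presents two further obstacles. The chi-square approximation behind the p-values fails in high dimension [6, 17, 18], and maximum likelihood estimators in large submodels need not exist [5]. Work on extended BIC [3, 7, 12] avoids both by bounding the size of the candidates. That does not help with MPVC, where every comparison involves the full model.

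We show that MPVC remains consistent far beyond these limits. Under the design conditions of [13], with bounded regressors and a fixed true model, no further restriction on $M$ is needed, and $a_n$ may diverge arbitrarily slowly. For the normal design with $M$ proportional to $n$ we find exactly when the failure of the chi-square approximation destroys consistency, apart from boundary cases. We also extend the consistency of mPVC and BIC to polynomially growing $M$, so that Theorem 2 of [13] becomes a special case.

Section 2 fixes the notation and recalls the criteria. Section 3 gives the conditions, auxiliary results and the theorem for deterministic designs. Section 4 treats the normal design used in the simulations of [13]. The longer proofs are in the Appendix.

## 2 Logistic model and selection criteria

### 2.1 The model

Let $y_1,\dots,y_n$ be independent Bernoulli variables with means $\pi_i=\sigma(\eta_i)$, where $\sigma(z)=e^z/(1+e^z)$ and $\eta=X\beta$. The $n\times M$ matrix $X$ has rows $x_i'$. All of $M$, $X$ and $\beta$ may depend on $n$.

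A model is a subset $j$ of $f=\{1,\dots,M\}$. Its size is $p_j$, and $V_j$ is the span of its columns. The empty model is denoted by $0$ and the support of $\beta$ by $t$. Put
$$s=p_t,\qquad m=M-s,\qquad k_j=|j\setminus t|,\qquad r_j=|t\setminus j|.$$
Let $l(b)$ be the log-likelihood, $l_j$ its supremum over model $j$, and $D_{jj'}=2(l_{j'}-l_j)$. The suprema need not be attained, and always $|D_{jj'}|\le2n\log2$.

Write $w=\sigma'$, $w_i=w(\eta_i)$ and $\xi_i=y_i-\pi_i$. Besides the Euclidean norm $\|\cdot\|$ we use $\langle u,v\rangle_w=\sum w_iu_iv_i$ and its norm $\|\cdot\|_w$. Let $P_v$ be the law of the responses when $\eta$ is replaced by $\eta+v$. Then $l(b)-l(\beta)=\ell(X(b-\beta))$, where
$$\ell(v)=\log\frac{P_v(y)}{P_0(y)}=\xi'v-\sum_iK(\eta_i,v_i),\qquad K(z,u)=u^2\int_0^1(1-\tau)w(z+\tau u)\,d\tau .$$
Since $|w'|\le w$ (cf. [2]),
$$e^{-|u|}\le\frac{w(z+u)}{w(z)}\le e^{|u|},\qquad e^{-|u|}\le\frac{2K(z,u)}{w(z)u^2}\le e^{|u|}.\tag{1}$$

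We measure distances by
$$G(v)=\sum_iw_i\min(v_i^2,1),\qquad H(v)=\sum_iH_i(v_i).$$
Here $H_i(v_i)$ is the squared Hellinger distance $\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ between the laws of $y_i$ under $P_0$ and $P_v$. For $\varphi=\arcsin\sqrt\sigma$ we have $H_i(v_i)=4\sin^2\{[\varphi(\eta_i+v_i)-\varphi(\eta_i)]/2\}$ and $2\varphi'=\sqrt w=\sin\varphi\cos\varphi$. Together with (1), this gives, with absolute constants,
$$G(v)\le C_0H(v),\qquad w(\eta_i+v_i)\le2w_i+CH_i(v_i),\qquad H(\tau v)\le H(v)\quad(0\le\tau\le1).\tag{2}$$
The positive constants $c,C$ may change from line to line. We write "whp" for "with probability tending to one".

### 2.2 The criteria

Let $p(x|q)=\mathbb P(\chi^2_q>x)$ and $\psi(x,q)=-\log p(x|q)$. Each of the following rules from [13] searches over all subsets of $f$.

- **mPVC** minimizes $e^{p_ja_n}p(D_{0j}|p_j)$. The empty model receives the value $e^{a_n}/\sqrt n$.
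- **MPVC** maximizes $e^{-p_ja_n}p(D_{jf}|M-p_j)$. Equivalently, it minimizes $\mathcal C(j)=\psi(D_{jf},M-p_j)+p_ja_n$, where $\psi(0,0)=0$.
- **BIC** minimizes $-2l_j+p_j\log n$.

A rule is *consistent* if whp $t$ is its unique optimizer. Throughout we assume
$$0\le a_n=O(\log n),\qquad \log M=O(\log n).$$

## 3 Consistency properties for deterministic designs

Let $I_n=\sum w_ix_ix_i'$. Theorem 2 of [13] assumes that $M$ and $\beta$ are fixed and that

**(A1)** $\gamma n\le\lambda_{\min}(I_n)\le\lambda_{\max}(I_n)\le\kappa n$ for some constants $\gamma,\kappa>0$;

**(A2)** $\max_i\|x_i\|^2\log n/n\to0$.

To state our conditions, let $B_n=\max_i|\eta_i|$ and $\delta_j^2=\max_ix_{i,j}'I_{n,j}^{-1}x_{i,j}$, where the subscript $j$ denotes restriction to model $j$. We put $\delta_j=\infty$ if $I_{n,j}$ is singular. Thus $\|v\|_\infty\le\delta_j\|v\|_w$ on $V_j$. The separation of model $j$ from the truth is
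$$\Delta_j=\inf\{G(X(b-\beta)):\ \operatorname{supp}b\subseteq t\cup j,\ \ |b_l|\le|\beta_l|/2\text{ for }l\in t\setminus j\}.$$
A minimum over the empty set is $\infty$.

**(B1)** Either $B_n=o(\log n)$, or $\delta_f^2\log n\to0$.

**(B2)** For every fixed $q$, $\ \min\{\Delta_j/(r_j\log n):r_j\ge1,\ k_j\le qr_j\}\to\infty$.

**(B3)** Either $s$ is bounded, or $s\log n\cdot\max\{\delta_j^2:j\supseteq t,\ p_j\le2s\}\to0$.

If $s$ is bounded and $B_n=o(\log n)$, the irrelevant regressors are constrained only by (B2), which then concerns models of bounded size.

**Remark 1.** Suppose $\lambda_{\min}(I_n)\ge\gamma n$. Put $L_j=\max_i\|x_{i,t\cup j}\|$ and $\beta_{\min}=\min_{l\in t}|\beta_l|$. As $G(v)\ge\|v\|_w^2/\max(1,\|v\|_\infty^2)$, we have
$$\delta_{t\cup j}^2\le\frac{L_j^2}{\gamma n},\qquad \Delta_j\ge\gamma n\min\{r_j\beta_{\min}^2/4,\ L_j^{-2}\}.\tag{3}$$
Hence (A1) and (A2) imply (B1)–(B3) when the nonzero coefficients are fixed. For bounded regressors they do so whenever $s^2\log n=o(n)$ and $n\beta_{\min}^2/\log n\to\infty$.

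We need three propositions. Chardon, Pathak and Zhivotovskiy [6] proved that $\mathbb E\sup_Ve^{\ell}\le(en/d)^d$ for every subspace $V$ of dimension $d$, and that the resulting term $d\log(n/d)$ is unavoidable in general. This term is as large as the penalties we study. The first proposition reduces it to $d\cdot o(\log n)$ under (B1).

**Proposition 1.** *There is an absolute constant $C$ such that for $0<\varepsilon\le1/2$ and every subspace $V\subseteq V_f$ of dimension $d$,*
$$\mathbb E\sup_{v\in V}\exp\{(1-\varepsilon)\ell(v)+\varepsilon H(v)/2\}\le(Ce^{2B_n}\varepsilon^{-3})^d .$$
*If $\delta_f^2\log(n+1)\le\varepsilon/C$, the factor $e^{2B_n}$ may be omitted.*

**Proposition 2.** *Assume (B1)–(B3) and fix $\varepsilon,Q>0$. Let $U(k)=k\log(M/k)+\varepsilon k\log n$ and $U(0)=0$. There is $c>0$ such that whp, simultaneously for all $j$,*
$$D_{tj}/2\le U(k_j)-c\Delta_j,\tag{4}$$
$$D_{tj}/2\le U(k_j)-Qr_j\log n.\tag{5}$$

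The next proposition is a Wilks expansion of the kind studied in [15] and [6, Section 4.3], in the form needed here.

**Proposition 3.** *If $\delta_f^2\log n\to0$, then $D_{tf}=m+O_P(1+\sqrt m+M\delta_f^2)$.*

We also use bounds on chi-square tails that are uniform in the degrees of freedom. Write $\psi'=\partial\psi/\partial x$.

**Lemma 1.** *For integers $q\ge1$ and $x>0$:*

*(i) $\frac12(1-q/x)\le\psi'(x,q)\le\frac12(1+1/x)$.*

*(ii) $\psi(q,q)\le C$, and $\psi'(x,q)\le\frac12(1-q/x)+2/\sqrt q$ for $x\ge q$. In particular, $\psi(x,q)\le C+C(x-q)_+^2/q$.*

*(iii) $\max\{0,\frac12\log(x/q)\}\le\psi(x,q)-\psi(x,q+1)\le\frac12\log(9+3x/q)$.*

We can now state the result for deterministic designs. Put $N_n=\sum_i\min(\eta_i^2,1)$.

**Theorem 1.** *Assume (B1)–(B3), and let $\varepsilon_0>0$ be fixed.*

*(i) MPVC is consistent for every $a_n\to\infty$ if $\delta_f^2\log n\to0$ and*
$$\min_{j:\,p_j<s}\frac{\Delta_j}{\sqrt{Mr_j\log n}+M\delta_f^2}\to\infty .$$

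*(ii) MPVC is consistent if $a_n\ge\log M+\varepsilon_0\log n$ and $\min_{j:\,p_j<s}\Delta_j/M\to\infty$.*

*(iii) mPVC is consistent if $t\ne0$ and $M\le n^{-\varepsilon_0}e^{a_n}\sqrt{N_n/s}$, or if $t=0$ and $M=o(\log n)$.*

*(iv) BIC is consistent if $M\le n^{1/2-\varepsilon_0}$.*

The main assertion is (i), where $a_n$ is not tied to $M$ at all. This should be compared with the condition $M=o(a_n)$ of [14]. The exponent $1/2$ in (iv) is known under sparse eigenvalue conditions and a bound on the model size [3, 7]. Those papers, like [11, 12], also treat other criteria with superpolynomial $M$, which we do not.

**Corollary 1.** *Let $t$ and the nonzero coefficients be fixed, let $M$ depend on $n$, and assume (A2) and the lower bound in (A1).*

*(a) MPVC is consistent for every $a_n\to\infty$ if the entries of $X$ are uniformly bounded or if $M=O(\log n)$.*

*(b) mPVC is consistent if $t\ne0$ and $M\le e^{a_n}n^{1/2-\varepsilon_0}$, or if $t=0$ and $M=o(\log n)$.*

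*(c) BIC is consistent if $M\le n^{1/2-\varepsilon_0}$.*

For fixed $M$ this gives Theorem 2 of [13]. For bounded entries, (A2) holds whenever $M=o(n/\log n)$.

**Remark 2.** The rate $\sqrt{M\log n}$ in (i) cannot be lowered in general. Let $t=\{1\}$, let the first column consist of ones, and suppose $\delta_f^2\log n\to0$, $M\delta_f^4=O(1)$ and $a_n\asymp\log n$. Then $D_{0t}\le8n(\bar y-1/2)^2=O_P(1+n\beta_1^2)$. If $n\beta_1^2=o(\sqrt{M\log n})$, Proposition 3 and Lemma 1(ii) give $\mathcal C(0)=o_P(\log n)$. So MPVC prefers the empty model to $t$ whp.

We give the two short proofs here.

**Proof of Theorem 1 (BIC case).** Apply (5) with $\varepsilon=\varepsilon_0/2$ and $Q=1$. Whp, for every $j\ne t$,
$$D_{tj}\le(1-\varepsilon_0)k_j\log n-2r_j\log n<(p_j-s)\log n.\qquad\square$$

**Proof of Corollary 1.** Taking the trace of $I_n$ gives $M\le\max_i\|x_i\|^2/(4\gamma)=o(n/\log n)$. Conditions (B1)–(B3) and $\delta_f^2\log n\to0$ follow from (3). If $M=O(\log n)$, the separation required in Theorem 1(i) follows from (B2). If the entries are bounded, (3) gives $\Delta_j\ge cn$ for $p_j<s$, which again suffices. Finally, for $t\neq0$ we have $N_n\ge c\sum w_i\eta_i^2\ge c\gamma n\|\beta\|^2$. $\square$

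## 4 Exact thresholds for the normal design

In this section the $x_i$ are independent standard normal vectors in $\mathbb R^M$. The model $t\ne0$ and its coefficient vector $\beta_t\in\mathbb R^s$ are fixed. Probabilities refer to both the design and the responses.

Let $W$ be distributed as $(2y_1-1)x_{1,t}$, and let $Z\sim N(0,1)$ be independent of $W$. With $h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, define for $\rho\ge0$
$$\Phi(\rho)=\sup\big\{\mathbb Eh(\Theta):\ 0\le\Theta\le1,\ \ \mathbb E\Theta W=0,\ \ \mathbb E\Theta Z\ge\sqrt{\rho\,\mathbb E\Theta^2}\big\}.$$
The supremum is over random variables $\Theta$ defined jointly with $(W,Z)$. The identity
$$\log(1+e^{-u})=\max_{0\le\theta\le1}[h(\theta)-\theta u]\tag{6}$$
shows that $\Phi(0)=\mathbb E\log(1+e^{-\beta_t'W})$, attained at $\Theta_0=\sigma(-\beta_t'W)$. Since $\mathbb E\Theta Z\le\mathbb E\Theta Z_+\le\sqrt{\mathbb E\Theta^2/2}$, we have $\Phi(\rho)=0$ for $\rho>1/2$.

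The smallest risk attainable after deleting a relevant regressor is
$$\Phi_-=\min_{l\in t}\ \inf_{b:\,b_l=0}\mathbb E\log(1+e^{-b'W}).$$
The risk is strictly convex and coercive, with minimum at $\beta_t$, so $\Phi_->\Phi(0)$.

The proportional limit of the logistic likelihood is studied in [5, 17, 18]. We need the following form, which holds whether or not the maximum likelihood estimator exists.

**Proposition 4.** *If $M/n\to\rho\in(0,\infty)$, then $D_{tf}/n\to2[\Phi(0)-\Phi(\rho)]$ in probability. If $n^{3/4}\le M=o(n)$, then $D_{tf}\le(1+o_P(1))M$.*

**Theorem 2.** *In the setting of this section, let $a_n\to\infty$, $a_n/\log n\to a\in[0,\infty)$ and $M/n\to\rho\in[0,\infty)$.*

*(i) If $\rho>0$, MPVC is consistent provided that*
$$2(1-a)[\Phi(0)-\Phi(\rho)]<\rho<2[\Phi_--\Phi(\rho)].\tag{7}$$
*If either inequality is strictly reversed, the probability that MPVC selects $t$ tends to zero.*

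*(ii) If $\rho=0$ and $a>0$, MPVC is consistent.*

The left inequality in (7) excludes overfitting and the right one excludes underfitting. We make no claim in the cases of equality.

Consider model S1 of [13], where $s=1$ and $\beta_t=1$, with the scaling $a_n=\frac12\log n$ used there. Then $\Phi_-=\log2$. Also $\Phi(0)=\mathbb Eh(\sigma(Z))>0.56$, because $h(\sigma(z))\ge\log2-z^2/8$. Numerically $\Phi(0)\approx0.60$.

**Corollary 2.** *For model S1 and $a_n=\frac12\log n$ there is $\rho_0>0$ such that the probability of correct selection by MPVC has the following limits.*

| $\rho$ | $[0,\rho_0)$ | $(1/2,\Phi(0))$ | $(\Phi(0),2\log2)$ | $(2\log2,\infty)$ |
|---|---|---|---|---|
| limit | 1 | 0 | 1 | 0 |

**Proof.** For $\rho>1/2$, condition (7) reads $\Phi(0)<\rho<2\log2$. Next, $\limsup_{\rho\downarrow0}2[\Phi(0)-\Phi(\rho)]/\rho\le1$. Otherwise the first part of Proposition 4 would contradict the second along a sequence with $M/n\to0$ sufficiently slowly. Hence (7) holds for small $\rho>0$. The case $\rho=0$ is Theorem 2(ii). $\square$

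Consistency returns because $D_{tf}$ stops growing once the full model separates the data, while its nominal degrees of freedom keep increasing.

**Remark 3.** This design also shows that the exponents in Theorem 1(iii), for $t\neq0$, and in Theorem 1(iv) are sharp. The probability of selecting $t$ tends to zero for mPVC if $M\ge e^{a_n}n^{1/2+\varepsilon_0}$, and for BIC if $M\ge n^{1/2+\varepsilon_0}$.

## Appendix

We abbreviate $k=k_j$ and $r=r_j$. When cases are distinguished according to the behaviour of a sequence, we pass to subsequences.

### Proof of Theorem 1 (consistency of MPVC)

Put $x=D_{tf}$, so that $D_{jf}=x-D_{tj}$. Fix a small $\varepsilon>0$, put $\Lambda=\log M+\varepsilon\log n$, and choose $Q$ with $Q\log n>\Lambda$. We work on the event of Proposition 2.

*Models with $p_j=s$.* If $j\ne t$, then $k=r\ge1$ and (5) gives $D_{tj}<0$. Hence $\mathcal C(j)>\mathcal C(t)$.

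*Models with $p_j>s$.* Here $m\ge1$, and (5) gives $D_{tj}\le2(p_j-s)\Lambda$. As $\psi$ decreases in its second argument,
$$\mathcal C(j)-\mathcal C(t)\ge(p_j-s)a_n-\Big[\psi(x,m)-\psi\big((x-2(p_j-s)\Lambda)_+,m\big)\Big].\tag{8}$$
This includes $j=f$.

In case (ii), Lemma 1(i) shows that for any fixed $\tau>0$ the bracket is at most $\psi(1/\tau,1)+(1+\tau)(p_j-s)\Lambda$. So the right side of (8) is positive for small $\varepsilon,\tau$ and large $n$.

In case (i) we have $M\delta_f^2\le2m\delta_f^2+o(1)$. This is clear if $m\ge s$ and follows from (B3) otherwise. Proposition 3 therefore gives $x-m=O_P(\sqrt m+m\delta_f^2)$. We apply Lemma 1(ii) in two ranges.

- If $m\le\log^2n$, then $x-m=O_P(\sqrt m)$, and the bracket is at most $\psi(x,m)=O_P(1)$.
- If $m>\log^2n$, the bracket is at most $C+(p_j-s)\Lambda\,O_P(m^{-1/2}+\delta_f^2)=(p_j-s)\,O_P(1)$.

The $O_P$ terms do not depend on $j$. Since $a_n\to\infty$, whp the right side of (8) is positive for all these $j$.

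*Models with $p_j<s$.* Put $D=D_{jt}$ and $q=M-p_j$. We claim that for fixed $\tau\in(0,1)$,
$$D>0\ \text{ and }\ q-x\le(1-\tau)D\quad\Longrightarrow\quad\mathcal C(j)-\mathcal C(t)\ge\frac{\tau^2D^2}{8(M+D)}-Cr\log n.\tag{9}$$
Indeed, for $z\in[x+(1-\tau/2)D,\,x+D]$ we have $z-q\ge\tau D/2$. On this interval Lemma 1(i) gives $\psi'(z,q)\ge\tau D/(4(M+D))$. Thus $\psi(x+D,q)-\psi(x,q)$ is at least the first term in (9). By Lemma 1(iii), $\psi(x,m)-\psi(x,q)\le Cr\log n$; this is trivial if $m=0$, as then $x=0$. Finally $(s-p_j)a_n\le Cr\log n$. This proves (9).

Since $k<r$, (4) and (B2) give $D\ge c\Delta_j$. In both (i) and (ii) it follows that $D^2/((M+D)r\log n)\to\infty$, uniformly in $j$. In (ii) we have $q-x\le M=o(D)$. In (i), Proposition 3 gives $q-x\le r+O_P(\sqrt M+M\delta_f^2)=o_P(D)$, again uniformly. Now (9) with $\tau=1/2$ completes the proof. $\square$

### Proof of Theorem 1 (consistency of mPVC)

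If $t=0$, then $B_n=0$ and Proposition 1 gives $D_{0f}=O_P(M)=o_P(\log n)$. Hence whp $p(D_{0j}|p_j)\ge p(D_{0f}|1)>n^{-1/2}$ for all $j\ne0$, which suffices.

Let $t\ne0$ and $x=D_{0t}$. By (5) with $j=0$, $x/(s\log n)\to\infty$ in probability. As $p(x|s)\le2^{s/2}e^{-x/4}$, model $t$ beats the empty model whp. Moreover, $l(\beta)-l(0)$ has mean at least $cN_n$ and variance $\sum w_i\eta_i^2\le CN_n$, and $N_n\ge\Delta_0\to\infty$. So $x\ge cN_n$ whp.

Take $\varepsilon=\varepsilon_0/4$ and a large $Q$. For $j\notin\{0,t\}$ put $z=x+2U(k)-2Qr\log n$. Whp, for all such $j$, we have $D_{0j}\le z$ and $x/2\le z\le n^C$. By Lemma 1(i), $\psi'(\cdot,s)=1/2+o_P(1)$ uniformly on $[x/2,\infty)$. This and Lemma 1(iii) give
$$\begin{aligned}
\psi(z,s)-\psi(x,s)&\le k\log(M/k)+2\varepsilon k\log n-(Q/2)r\log n,\\
\psi(z,s+k)-\psi(z,s)&\le-(k/2)\log\big(x/(4sk)\big),\\
\psi(z,p_j)-\psi(z,s+k)&\le Cr\log n .
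\end{aligned}$$
Terms with the factor $k$ vanish for $k=0$, and $C$ does not depend on $Q$. Adding the three bounds, we find that $\psi(D_{0j},p_j)-\psi(x,s)-(p_j-s)a_n$ is at most
$$k\Big[\log M-a_n-\tfrac12\log\frac{x}{4s}+2\varepsilon\log n\Big]-r\big[(Q/2-C)\log n-a_n\big].$$
This is negative for large $Q$ and $n$. $\square$

### Proof of Theorem 2 and Remark 3

We begin with three facts about the design.

*(a) Proposition 2 applies.* We have $B_n=O_P(\sqrt{\log n})$, and $s$ is fixed. For a unit vector $u$, the event $\{|\eta_i|\le2\|\beta\|,\ |x_i'u|\ge1/2\}$ has probability above $0.55$. Fix $q$, and apply the Vapnik–Chervonenkis inequality with a union bound over supports. Whp, for every unit $u$ with at most $q$ nonzero entries, this event occurs for at least $n/2$ indices. Hence $\Delta_j\ge cn$ for all $j\not\supseteq t$ with $p_{t\cup j}\le q$, where $c$ does not depend on $q$. Letting $q$ grow slowly, we obtain sets of designs, of probability tending to one, along which (B1)–(B3) hold. Proposition 2 can thus be used conditionally on $X$.

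*(b) Small models.* We claim that, in probability,
$$-l_t/n\to\Phi(0),\qquad\min_{j:\,p_j<s}D_{jt}/n\to2[\Phi_--\Phi(0)].\tag{10}$$
By Jensen's inequality, the minimal population risk of model $j$ equals that of $j\cap t$. The empirical risk is convex and the population risk is coercive. So their minima are within $\varepsilon$ once the two risks are close on a suitable finite grid. The loss at each grid point is sub-Gaussian, so this fails with probability at most $Ce^{-cn}$. The models with $p_j\le s$ give only finitely many distributions, up to relabelling, and there are $O(M^s)$ of them. A union bound proves (10).

*(c) One added regressor.* If $\log M\asymp\log n$, then
$$\max_{l\notin t}D_{t,t\cup\{l\}}\ge(2-o_P(1))\log M.\tag{11}$$
To see this, let $X^l$ be column $l$ and $\bar w=\mathbb Ew_1$. Given the responses and the relevant columns, the variables $\xi'X^l$, $l\notin t$, are independent $N(0,\|\xi\|^2)$. Their maximum is therefore $(1+o_P(1))\sqrt{2n\bar w\log M}$. Uniformly in $l\notin t$, $\|X^l\|_w^2=(1+o_P(1))n\bar w$ and $\|X^l\|_\infty=O_P(\sqrt{\log n})$. For $\tau=\sqrt{2\log M/(n\bar w)}$, (1) gives $\max_l\ell(\tau X^l)\ge(1-o_P(1))\log M$. Since $\sup_{V_t}\ell=o_P(\log n)$ by Proposition 1, (11) follows.

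*Sufficiency in (i).* Let $x=D_{tf}$ and $\mathcal D=2[\Phi(0)-\Phi(\rho)]$, so that $x/n\to\mathcal D$. Models of size $s$ are excluded as in Theorem 1.

Consider larger models. If $\mathcal D<\rho$, the bracket in (8) is at most $\psi(x,m)=o_P(1)$. If $\mathcal D\ge\rho$, Lemma 1(ii) bounds it by
$$C+(p_j-s)\Lambda\,(1-\rho/\mathcal D+o_P(1)).$$
Here $\Lambda=(1+\varepsilon+o(1))\log n$, and the left inequality in (7) says that $a>1-\rho/\mathcal D$. In both cases (8) excludes all larger models whp, for small $\varepsilon$.

The right inequality in (7) says that $\rho-\mathcal D<2[\Phi_--\Phi(0)]$. By (10), whp all smaller models satisfy $D\ge cn$ and the hypothesis of (9) with a common $\tau$. So they are excluded too.

*Necessity in (i).* Suppose the left inequality is strictly reversed. Then $\mathcal D>\rho$ and $a<1-\rho/\mathcal D$. For the model $j$ attaining the maximum in (11), Lemma 1(i) and (iii) give
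$$\mathcal C(t)-\mathcal C(j)\ge(1-\rho/\mathcal D-o_P(1))\log n-O(1)-a_n,$$
which is positive whp.

Suppose the right inequality is strictly reversed. The model $j$ attaining the minimum in (10) has $D_{jf}/n\to2[\Phi_--\Phi(\rho)]<\rho$. Its p-value tends to one, so whp $\mathcal C(j)\le(s-1)a_n+1<\mathcal C(t)$.

*Part (ii).* If $M\ge n^{3/4}$, Proposition 4 and Lemma 1(ii) bound the bracket in (8) by $C+(p_j-s)\,o_P(\log n)$. Smaller models are excluded by (9) and (10). If $M<n^{3/4}$, then $\max_i\|x_i\|^2=O_P(n^{3/4})$. Also $\lambda_{\min}(I_n)\ge cn$ whp, by concentration of the sample second moment matrix of the sub-Gaussian vectors $\sqrt{w_i}\,x_i$. Thus $\delta_f^2\log n\to0$ in probability, and Theorem 1(i) applies by (a).

*Remark 3.* For BIC the claim is immediate from (11). For mPVC take the maximizing $j$ in (11). As $cn\le D_{0t}\le D_{0j}\le2n\log2$ whp, Lemma 1(i) and (iii) give
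$$\psi(D_{0j},s+1)-\psi(D_{0t},s)\ge(1-o_P(1))\log M-\tfrac12\log n-C,$$
which exceeds $a_n$ whp. $\square$

### Proof of Lemma 1

We have
$$1/\psi'(x,q)=\int_0^\infty(1+z/x)^{q/2-1}e^{-z/2}\,dz.\tag{12}$$
Part (i) follows from $e^{-z/(2x)}\le(1+z/x)^{q/2-1}\le e^{qz/(2x)}$.

For (ii), the central limit theorem gives $\psi(q,q)\le C$. Let $x\ge q$ and $\lambda=\frac12(1-q/x)+2/\sqrt q$. Since $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, the integrand is at least $\exp\{-\lambda z+z/\sqrt q-z^2/(4q)\}$. Under the exponential law with rate $\lambda$, the mean of $z/\sqrt q-z^2/(4q)$ is nonnegative. By Jensen's inequality the integral is at least $1/\lambda$.

For (iii), let $S\sim\chi^2_q$. Then $p(x|q+1)/p(x|q)=\mathbb E(\sqrt S\mid S>x)/\mathbb E\sqrt S\ge1$, and $\sqrt{q/3}\le\mathbb E\sqrt S\le\sqrt q$ by Hölder's inequality. By (12) the hazard rate $\psi'$ is nondecreasing for $q\ge2$ and at least $1/2$ for $q=1$. Hence $\mathbb E(S\mid S>x)\le x+q+2$. The conditional mean of $\sqrt S$ therefore lies between $\sqrt x$ and $\sqrt{x+q+2}$, which gives both bounds. $\square$

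### Proof of Proposition 1

Assume $d\ge1$. For $R\ge d$ we bound the localized Shtarkov sum
$$S(R)=\sum_y\sup\{P_v(y):v\in V,\ H(v)\le R\}.$$

*Step 1: two standard bounds.* For $n'$ observations and $v$ ranging over an affine space of dimension $d'$,
$$\sum_y\sup_vP_v(y)\le\sum_{i\le d'}\binom{n'}i\le\binom{n'+d'}{d'}.\tag{13}$$
This is the hyperplane bound of [6, Lemma 2.2], with an offset. Indeed, write $y_i=\mathbf 1\{\eta_i+v_i>\zeta_i\}$ with independent logistic $\zeta_i$. The left side is at most the expected number of patterns $y$ obtained as $v$ varies. These patterns form a class of VC dimension at most $d'$, and Sauer's lemma applies.

The second bound uses the Gaussian mixture argument of [10]. Let $v(u)$ have coordinates $o_i+z_i'u$, where $z_i,u\in\mathbb R^{d'}$, $d'\le d$ and $\|z_i\|\le1$. Let $N\ge1$, and let $\nu$ be the centred normal law with covariance $NI$. If $\|u\|^2\le Nd$ and $\sum_iw(\eta_i+v_i(u))\|z_i\|^2\le Nd$, then
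$$P_{v(u)}(y)\le(CN)^d\int P_{v(\tilde u)}(y)\,\nu(d\tilde u).\tag{14}$$
To prove this, average $\log P_{v(\tilde u)}(y)$ over the normal law with mean $u$ and covariance $I/N$. By (1), the average is at least $\log P_{v(u)}(y)-Cd$. The Kullback–Leibler divergence of this law from $\nu$ is at most $d\log N+d/2$. Jensen's inequality gives (14).

*Step 2: random sampling.* We adapt the device of Clarkson and Shor [8]. Put $\alpha=d/R$, and include each index $i$ in a random set $A$ independently with probability $\alpha w_i$.

Fix $v\in V$ with $H(v)\le R$, and let $L=\{i:|v_i|>1\}$. By (2), $\sum_Lw_i\le C_0R$. So the event $A\cap L=\emptyset$ has probability at least $e^{-2C_0d}$. Write $\mathbb E_*$ for expectation given this event. Then $\mathbb E_*\sum_Av_i^2\le C_0d$.

Suppose that $T(A)\ge0$ is defined without reference to $v$ and satisfies $\mathbb E_*T(A)\le T_0$ for every such $v$. By Markov's inequality, with probability at least $e^{-2C_0d}/2$ we have both $T(A)\le4T_0$ and
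$$v\in\mathcal B_A=\Big\{v\in V:H(v)\le R,\ \sum_Av_i^2\le4C_0d\Big\}.$$
Averaging over $A$ therefore gives
$$S(R)\le2e^{2C_0d}\max_{A:\,T(A)\le4T_0}\ \sum_y\sup_{v\in\mathcal B_A}P_v(y).\tag{15}$$

*Step 3: arbitrary design.* Define
$$\lambda_i(A)=\sup\Big\{v_i^2:v\in V,\ \sum_{l\in A}v_l^2\le1\Big\}\in[0,\infty],\qquad T(A)=\sum_i\min(\lambda_i(A),1).$$
Then $\sum_{i\in A}\lambda_i(A)\le d$ and $\lambda_i(A\cup\{i\})\ge\frac12\min(\lambda_i(A),1)$. As in [9], it follows that
$$d\ge\mathbb E_*\sum_{i\in A}\lambda_i(A)=\sum_{i\notin L}\alpha w_i\,\mathbb E_*\lambda_i(A\cup\{i\})\ge\frac{\alpha\min_iw_i}2\,\mathbb E_*\sum_{i\notin L}\min(\lambda_i(A),1).$$
Since $\min_iw_i\ge e^{-B_n}/4$ and $|L|\le4C_0e^{B_n}R$, we may take $T_0=Ce^{B_n}R$.

Fix $A$ with $T(A)\le4T_0$, and let $E=\{i:\lambda_i(A)>1\}$. The sum in (15) is at most the product of the corresponding sums for the observations in $E$ and outside $E$. As $|E|\le4T_0$, (13) bounds the first factor by $(Ce^{B_n}R/d)^d$.

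For the second factor, let $u$ be the coordinate vector of $(v_l)_{l\in A}$ in a Euclidean orthonormal basis of the restriction of $V$ to $A$. For $i\notin E$ we have $v_i=z_i'u$ with $\|z_i\|^2=\lambda_i(A)\le1$. Also $\sum_{i\notin E}\|z_i\|^2\le4T_0$, and $\|u\|^2\le4C_0d$ on $\mathcal B_A$. So (14) applies with $N=Ce^{B_n}R/d$, and we obtain
$$S(R)\le(Ce^{B_n}R/d)^{2d}.\tag{16}$$

*Step 4: small leverages.* Let $\delta=\delta_f\le1$. In a $w$-orthonormal basis of $V$ we have $v_i=z_i'u$, with $\sum w_iz_iz_i'=I$ and $\|z_i\|\le\delta$. Put $\Sigma_A=\alpha^{-1}\sum_Az_iz_i'$. Its conditional mean is $I-\sum_Lw_iz_iz_i'$. Splitting into squared bias and variance in the Frobenius norm gives
$$\mathbb E_*\|\Sigma_A-I\|_F^2\le\sum_Lw_i\|z_i\|^2+\alpha^{-1}\sum_iw_i\|z_i\|^4\le(C_0+1)\delta^2R.$$
Let $F_A$ be spanned by the eigenvectors of $\Sigma_A$ with eigenvalue below $1/2$. We may use (15) with $T(A)=\dim F_A$ and $T_0=C\delta^2R$.

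For $v\in\mathcal B_A$ write $u=u_1+u_2$, with $u_1\in F_A$ and $u_2\perp F_A$. Then $\|u_2\|^2\le2u'\Sigma_Au\le8C_0R$. By (2), $\sum w(\eta_i+v_i)\|z_i\|^2\le CR$. Apply (14) in $F_A^\perp$, with offsets $z_i'u_1$ and $N=CR/d$. Then take the supremum over $u_1$ inside the integral and use (13). The result is
$$S(R)\le(CR/d)^d(n+1)^{C\delta^2R}.\tag{17}$$

*Step 5: summation.* We use Hellinger affinities as in [4]. The inequality $p^\varepsilon q^{1-\varepsilon}\le2\varepsilon\sqrt{pq}+(1-2\varepsilon)q$ shows that $P_0^\varepsilon P_v^{1-\varepsilon}$ has total mass at most $e^{-\varepsilon H(v)}$. After normalization this measure is $P_{(1-\varepsilon)v}$. By (2), the expectation in the proposition is therefore at most
$$\sum_y\sup_{v\in V}e^{-\varepsilon H(v)/2}P_v(y)\le\sum_{q\ge1}e^{-\varepsilon(q-1)d/2}S(qd).$$
Insert (16), and use $\sum b_q^d\le(\sum b_q)^d$ for $b_q\ge0$, together with $\sum q^2e^{-\varepsilon q/4}\le C\varepsilon^{-3}$. This proves the first assertion. Under the additional assumption, (17) gives $S(qd)\le(Cq)^de^{\varepsilon qd/4}$, and the second follows in the same way. $\square$

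### Proof of Proposition 2

Inequality (5) follows from (4) with $\varepsilon/2$ in place of $\varepsilon$. If $k\le(2Q/\varepsilon)r$, use (B2). Otherwise use $Qr\log n\le(\varepsilon/2)k\log n$. It remains to prove (4).

*A union bound.* For $J\supseteq t$ with $|J\setminus t|=k$, let $V$ be either $V_J$ or the $w$-orthogonal complement of $V_t$ in $V_J$. Apply Proposition 1 with a small constant in place of $\varepsilon$. By (B1) its bound is $\exp\{\dim V\cdot o(\log n)\}$. Use Markov's inequality with error probability $\exp\{-k\log(eM/k)-(k+1)\sqrt{\log n}\}$, and sum over $J$. As $\log M=O(\log n)$, whp for all these spaces and all $v\in V$,
$$\ell(v)\le k\log(M/k)+(\varepsilon/2)k\log n+(\dim V+1)\,o(\log n)-c_1G(v).\tag{18}$$
Here $c_1>0$ is a constant and the $o(\log n)$ term is uniform.

Fix $j\ne t$ and put $J=t\cup j$. For $b$ in model $j$, let $v=X(b-\beta)$. Then $v\in V_J$ and $G(v)\ge\Delta_j$. Also $\sup_{V_t}\ell\ge0$. If $s$ is bounded or $k\ge s$, (18) gives (4). Indeed, its remainder is absorbed by $(\varepsilon/2)k\log n$ when $k\ge1$, and by $c_1\Delta_j/2$ when $k=0$.

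Now let $s\to\infty$ and $k<s$. Let $\delta^2$ be the maximum in (B3), and choose $R_n$ with $s\log n=o(R_n)$ and $\delta^2R_n\to0$. If $\|v\|_w^2>R_n$, then shrinking $v$ to norm $\sqrt{R_n}$ shows that $G(v)\ge R_n$. In that case $c_1G(v)/2$ absorbs the remainder in (18). It remains to treat $\|v\|_w^2\le R_n$.

*The estimator in the true model.* Define $g\in V_t$ by $\langle g,u\rangle_w=\xi'u$ for $u\in V_t$. Then $\mathbb E\|g\|_w^2=s$. For a linear functional $\phi$ on $V_t$, with norm $\|\phi\|$ relative to $\|\cdot\|_w$, Bernstein's inequality gives
$$\mathbb P\big(|\phi(g)|>3\|\phi\|\sqrt{\log n}\big)\le2n^{-2}\tag{19}$$
as soon as $\delta^2\log n\le1$. In particular $\|g\|_\infty\le3\delta\sqrt{\log n}$ whp.

For $e\in V_t$ with $\|e\|_w=1$, the derivative of $\ell$ at $g+e$ in the direction $e$ is
$$-1+O(\|g+e\|_\infty\|g+e\|_w)=-1+o_P(1),$$
uniformly in $e$. By concavity, whp the maximizer $\hat u=X(\hat\beta-\beta)$ of $\ell$ on $V_t$ exists and satisfies $\|\hat u-g\|_w\le1$. Hence $\|\hat u\|_\infty\|\hat u\|_w=o_P(1)$.

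Let $\phi_l$ be the coefficient functional of column $l\in t$. The definition of $\Delta_j$ gives $\Delta_{t\setminus\{l\}}\le\beta_l^2/\|\phi_l\|^2$. So (B2) and (19) yield, whp,
$$|\hat\beta_l-\beta_l|\le4\|\phi_l\|\sqrt{\log n}\le|\beta_l|/2\qquad\text{for all }l\in t.\tag{20}$$

*Local comparison.* Write $v=z+u$, where $z$ is $w$-orthogonal to $V_t$ and $u=\hat u+e\in V_t$. Whp all these vectors have $w$-norm $O(\sqrt{R_n})$, hence supremum norm $o(1)$. We have
$$\ell(z+u)-\ell(z)-\ell(u)=-\sum_iz_iu_i\int_0^1\!\!\int_0^1w(\eta_i+\tau z_i+\tau'u_i)\,d\tau\,d\tau'.$$
Since $\langle z,u\rangle_w=0$, its absolute value is at most
$$C\sum_iw_i|z_iu_i|(|z_i|+|u_i|)\le o_P(1)\,\big(\|z\|_w+\|z\|_w^2+\|e\|_w^2\big),$$
uniformly in $j$ and $v$. Here we used $u_i^2\le2\hat u_i^2+2e_i^2$ and $\|\hat u\|_\infty\|\hat u\|_w=o_P(1)$.

By (1), $\ell(u)-\ell(\hat u)\le-\|e\|_w^2/3$. If $k=0$, then $z=0$. If $k\ge1$, apply (18) to $z$, with $\dim V\le k$ and $G(z)=\|z\|_w^2$. In both cases
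$$\ell(v)-\ell(\hat u)\le U(k)-c\|v-\hat u\|_w^2 .$$
By (20), the vector $b-\hat\beta+\beta$ is admissible in the definition of $\Delta_j$. Thus $\|v-\hat u\|_w^2\ge\Delta_j$, which proves (4). $\square$

### Proof of Proposition 3

Let $V$ be $V_f$ or $V_t$, let $d=\dim V$, and put $\delta=\delta_f$. Define $g\in V$ by $\langle g,v\rangle_w=\xi'v$ on $V$. As in (19), $\|g\|_\infty=o_P(1)$.

On $V$ we have $\ell(v)=\sum_i[w_ig_iv_i-K(\eta_i,v_i)]$. The $i$th summand is concave in $v_i$. Its derivative at $g_i$ is $O(w_ig_i^2)$, and its second derivative on $[-1,1]$ is at most $-cw_i$. So its maximum over $\mathbb R$ exceeds its value at $g_i$ by $O(w_ig_i^4)$. Consequently
$$2\sup_V\ell=\|g\|_w^2-F/3+O\Big(\sum w_ig_i^4\Big),\qquad F=\sum w'(\eta_i)g_i^3 .$$

Write $g_i=\sum_l\Gamma_{il}\xi_l$, where $\Gamma$ is the kernel of the $w$-orthogonal projection on $V$. Then $|\Gamma_{il}|\le\delta^2$, $\sum_lw_l\Gamma_{il}^2=\Gamma_{ii}$ and $\sum_iw_i\Gamma_{ii}=d$. It follows that $|\mathbb Eg_i^3|\le\delta^2\Gamma_{ii}$ and $\mathbb Eg_i^4\le4\delta^2\Gamma_{ii}$. Thus $|\mathbb EF|+\mathbb E\sum w_ig_i^4\le5d\delta^2$.

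Flipping $y_l$ changes $F$ by $\pm3\sum_iw'(\eta_i)g_i^2\Gamma_{il}$, plus a remainder of $L^2$ norm at most $4\delta\Gamma_{ll}$. The sum is the $l$th coordinate of the projection of the vector $(w'(\eta_i)g_i^2/w_i)_i$ on $V$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}F\le C\,\mathbb E\sum w_ig_i^4+C\delta^2\sum w_l\Gamma_{ll}^2\le Cd\delta^2 .$$
So $2\sup_V\ell=\|g\|_w^2+O_P(1+d\delta^2)$.

The difference of the quadratic terms for $V_f$ and $V_t$ is the corresponding quadratic form for a subspace of dimension $m$. It has mean $m$ and variance at most $(2+\delta^2)m$. $\square$

### Proof of Proposition 4

We use conic geometry, as Candès and Sur [5] did for separability.

*Reduction to a cone.* Put $W_i=(2y_i-1)x_{i,t}$. The irrelevant regressors, multiplied by the signs $2y_i-1$, form a standard normal $n\times m$ matrix independent of $(W_i)$. Let $\mathcal L$ be the orthogonal complement of its range. By (6) and the minimax theorem,
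$$-l_f=\max\Big\{\sum h(\theta_i):\ \theta\in[0,1]^n\cap\mathcal L,\ \sum\theta_iW_i=0\Big\}.$$
If $m\ge n$, then $l_f=0$ almost surely, in agreement with $\Phi(\rho)=0$ for $\rho\ge1$. So assume $m<n$. For $\tau>0$ let
$$S_\tau=\Big\{\theta\in[0,1]^n:\ \sum\theta_iW_i=0,\ \sum h(\theta_i)\ge\tau n\Big\}.$$
This set is compact and convex and does not contain $0$. Thus $-l_f\ge\tau n$ exactly when the closed convex cone generated by $S_\tau$ meets $\mathcal L$ nontrivially.

Let $\mathbf Z=(Z_1,\dots,Z_n)$ be standard normal and independent of the data. For a closed convex cone, let $\mathfrak d$ be the expected squared length of the projection of $\mathbf Z$ on it. We use the following case of Theorem I in [1]. For $0<\epsilon<1$ and $b=\sqrt{8\log(4/\epsilon)}$, a uniformly random subspace of codimension $m$ meets the cone nontrivially with probability at most $\epsilon$ if $\mathfrak d\le m-b\sqrt n$, and with probability at least $1-\epsilon$ if $\mathfrak d\ge m+b\sqrt n$.

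For our cone the projection has length $\Omega_\tau=\max\{0,\max_{\theta\in S_\tau}\mathbf Z'\theta/\|\theta\|\}$. This is 1-Lipschitz in $\mathbf Z$, so $\sqrt{\mathfrak d}=\Omega_\tau+O_P(1)$ conditionally on $(W_i)$. Also $m/\sqrt n\to\infty$. Hence, for fixed $\varepsilon>0$ and outside events of vanishing probability,
$$\Omega_\tau^2\ge(1+\varepsilon)m\ \Rightarrow\ -l_f\ge\tau n,\qquad\Omega_\tau^2\le(1-\varepsilon)m\ \Rightarrow\ -l_f<\tau n.\tag{21}$$
Here $\tau$ may depend on $(W_i)$. We realize $(W_i,Z_i)$ as one i.i.d. sequence, and first take $\rho>0$.

*Upper bound.* If $\tau>\Phi(\rho)$, then $\limsup\Omega_\tau^2/n<\rho$ almost surely. Otherwise, take maximizers $\theta\in S_\tau$ along a subsequence, and a weak limit of the empirical laws of $(W_i,Z_i,\theta_i)$. By uniform integrability the limit is admissible for $\Phi(\rho)$ and has $\mathbb Eh(\Theta)\ge\tau$, a contradiction. By (21), $-l_f<\tau n$ whp.

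*Lower bound.* Let $0<\tau<\Phi(\rho)$, and take an admissible $\Theta$ with $\mathbb Eh(\Theta)>\tau$. By conditional Jensen's inequality we may assume that $\Theta$ is a function of $(W,Z)$. We consider only such functions from now on. The functional $\mathcal F(\Theta)=\mathbb E\Theta Z-\sqrt{\rho\,\mathbb E\Theta^2}$ is concave.

We claim that some $\Theta_1$ with values in $[0,1]$ has $\mathbb E\Theta_1W=0$ and $\mathcal F(\Theta_1)>0$. Suppose not. Perturbing $\Theta_0$ by $b'W\mathbf 1\{\|W\|\le1\}$ shows that $0$ is interior to the range of $\mathbb E\Theta_1W$. So there is a Lagrange multiplier $\lambda\in\mathbb R^s$ such that
$$\mathbb E\Theta_1(Z-\lambda'W)\le\sqrt{\rho\,\mathbb E\Theta_1^2}$$
for all $\Theta_1$ with values in $[0,1]$. By scaling and truncation this holds for all nonnegative $\Theta_1\in L^2$. Hence $\mathbb E(Z-\lambda'W)_+^2\le\rho$. But then
$$\sqrt{\rho\,\mathbb E\Theta^2}\le\mathbb E\Theta Z\le\mathbb E\Theta(Z-\lambda'W)_+\le\sqrt{\rho\,\mathbb E\Theta^2}.$$
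Equality in the Cauchy–Schwarz inequality makes the bounded nonzero variable $\Theta$ proportional to the unbounded variable $(Z-\lambda'W)_+$. This contradiction proves the claim.

Mix $\Theta$ with a small amount of $\Theta_1$ and a much smaller amount of $\Theta_0$. The resulting $\Theta_2$ satisfies $\mathbb E\Theta_2W=0$, $\mathcal F(\Theta_2)>0$ and $\mathbb Eh(\Theta_2)>\tau$. It is bounded away from $0$ and $1$ on $\{\|W\|\le1\}$. Put
$$\theta_i=\Theta_2(W_i,Z_i)+b_n'W_i\mathbf 1\{\|W_i\|\le1\},$$
where $b_n$ solves $\sum\theta_iW_i=0$. By the law of large numbers, almost surely $b_n\to0$, $\theta\in S_\tau$ eventually, and $\liminf\Omega_\tau^2/n>\rho$. By (21), $-l_f\ge\tau n$ whp.

Thus $-l_f/n\to\Phi(\rho)$. Together with $-l_t/n\to\Phi(0)$ from (10), this proves the first assertion.

*The case $n^{3/4}\le M=o(n)$.* Let $\hat\beta_t$ be the maximum likelihood estimator in model $t$, which is $\sqrt n$-consistent. Put $\hat\theta_i=\sigma(-\hat\beta_t'W_i)$ and $\hat w_i=\hat\theta_i(1-\hat\theta_i)$. Then $\sum\hat\theta_iW_i=0$ and $\sum h(\hat\theta_i)=-l_t$.

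Fix $\varepsilon>0$. Let $\tilde Z_i$ be $Z_i$ truncated symmetrically, at a level so high that $(\mathbb EZ_1\tilde Z_1)^2>1/(1+\varepsilon)$. With $\bar w=\mathbb Ew_1$, set
$$\theta_i=\hat\theta_i+\alpha\hat w_i(\tilde Z_i-b_n'W_i),\qquad\alpha=(1+\varepsilon)\sqrt{M/(n\bar w)},$$
where $b_n=O_P(n^{-1/2})$ solves $\sum\theta_iW_i=0$. Uniformly in $i$, $|\theta_i-\hat\theta_i|=o_P(1)\hat w_i$, so $\theta\in[0,1]^n$ whp.

Since $h'(\hat\theta_i)=\hat\beta_t'W_i$, the linear term in the Taylor expansion of $\sum h(\theta_i)$ vanishes. Hence, whp,
$$\sum h(\theta_i)\ge-l_t-(1+\varepsilon)^3M/2=:\tau n>0 .$$
Moreover $\|\theta\|^2=n(\bar w+o_P(1))$ and $\mathbf Z'\theta=\alpha n(\bar w\,\mathbb EZ_1\tilde Z_1+o_P(1))$. So $\Omega_\tau^2\ge(1+\varepsilon)M$ whp, and (21) gives $D_{tf}\le(1+\varepsilon)^3M$ whp. $\square$
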